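# ON A MODIFIED NEWTON'S METHOD FOR CONE-PRESERVING QUADRATIC MATRIX EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal solution of the system $A_1X^2+B_1Y+C_1=0$, $A_2Y^2+B_2X+C_2=0$ and, more generally, of a quadratic equation in $\mathbb R^N$ whose coefficients preserve a proper cone. Newton's method can need exponentially many steps on such equations. We present a modified Newton's iteration that needs no description of the cone. If the minimal solution is interior and nonsingular, and a bound $\kappa$ on its conditioning is given, the iteration reaches relative accuracy $\varepsilon$ in a number of exact arithmetic operations polynomial in $N+\log\log(\kappa/\varepsilon)$. For rational data and a cone with a given bound on its normality constant, singular solutions are also covered, and existence is decided with two membership tests. Consequently, for equations preserving a product of positive semidefinite cones, existence and exact comparison are polynomial-time Turing equivalent to PosSLP.

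## 1. Introduction

The starting point of this paper is the system of nonlinear matrix equations

$$A_1X^2+B_1Y+C_1=0,\qquad A_2Y^2+B_2X+C_2=0, \tag{1.1}$$

with unknowns $X,Y\in\mathbb R^{n\times n}$. Kim, Seo and Kim [11] treat the case where $A_i$ is nonnegative and irreducible, $C_i$ is nonnegative and $-B_i$ is a nonsingular M-matrix. They show that Newton's method converges monotonically to the minimal solution if a positive supersolution exists. Two questions remain: how to decide whether there is a solution, and how much work is needed to find it.

Entrywise nonnegativity is only one setting for these questions. Let $\mathcal K$ be a closed pointed convex cone of matrices that is closed under multiplication and contains $-B_i^{-1}A_i$ and $-B_i^{-1}C_i$. With $x=(X,Y)$, $K=\mathcal K\times\mathcal K$ and $N=2n^2$, system (1.1) takes the form

$$x=P(x):=c+Lx+Q(x,x),\qquad c\in K,\quad LK\subset K,\quad Q(K,K)\subset K, \tag{1.2}$$

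where $Q$ is symmetric and bilinear. We treat all equations of this form.

For the nonnegative orthant, equation (1.2) describes quasi-birth-death processes, branching processes and recursive Markov chains [8, 14]. Esparza, Kiefer and Luttenberger [5] showed that Newton's method may need exponentially many steps to produce one correct bit. Stewart, Etessami and Yannakakis [15] proved an exponential upper bound in general and a polynomial one for quasi-birth-death processes.

Existence of the minimal solution, and comparison of one of its coordinates with a rational number, are hard for PosSLP [8, 15]. This is the problem of deciding whether an arithmetic circuit computes a positive integer. A matching upper bound for comparison is known when the coefficients of each equation sum to at most one [7]. Otherwise, the published upper bounds known to us come from the existential theory of the reals, which was recently placed in the counting hierarchy [12].

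Less is known for other cones. Equations with completely positive coefficients describe recursive quantum Markov chains. Feng, Yu and Ying [9] solve the linear case in polynomial time and use Newton's method to approximate the general case.

We give one iteration that works for all proper cones. For an interior nonsingular solution, its cost is polynomial in the dimension and in the *double* logarithms of the conditioning and the accuracy (Theorem 2.5). For rational data, under a quantitative pointedness assumption on the cone, we also handle singular solutions and existence (Theorem 4.1).

The iteration uses the nearly doubled Newton step, a familiar device for singular equations [10]. We apply it only to a positive part of the inverse Jacobian, in the spirit of the splitting technique for Markov chains [13]. The main new fact is that whenever the doubled step cannot be certified, the numerical rank of that part can be lowered. We also use the halving estimate of [5] and the representation of iterates by sums over trees, as in [6].

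Section 2 presents the iteration and the main theorem, which is proved in Section 3. Section 4 treats singular equations and gives examples.

Throughout, $\rho$ is the spectral radius, $\|\cdot\|_2$ is the Euclidean norm and $\preceq$ is the Loewner order. Linear and bilinear maps carry their induced norms. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. All constants in $O(\cdot)$ are absolute.

## 2. A modified Newton's iteration

**Definition 2.1.** A cone $K\subset\mathbb R^N$ is *proper* if it is closed, convex, pointed and has nonempty interior. We write $a\le b$ if $b-a\in K$, and $|a|\le b$ if $-b\le a\le b$. For a linear map, $A\ge0$ means $AK\subset K$. For $w\in\operatorname{int}K$, let $\|u\|_w=\min\{\lambda:|u|\le\lambda w\}$.

The following facts are standard; see [3] for background.

**Lemma 2.2.**

1. *An increasing sequence of vectors or linear maps that is bounded above converges.*
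2. *If $A\ge0$, then $\rho(A)\le\|A\|_w=\|Aw\|_w$.*
3. *Let $Q$ be bilinear with $Q(K,K)\subset K$. If $|a|\le a'$ and $|b|\le b'$, then $|Q(a,b)|\le Q(a',b')$. In particular, $\|Q\|_w=\|Q(w,w)\|_w$.*

Part (3) follows by expanding $Q(a'+a,b'\pm b)+Q(a'-a,b'\mp b)\ge0$.

If $P(u)\le u$ for some $u\in K$, then $P^k(0)$ increases to the minimal solution $q$ of (1.2) in $K$. Put
$$\Delta_a=2Q(a,\cdot),\qquad M=I-P'(q)=I-L-\Delta_q.$$
In Sections 2 and 3, $K$ is proper, $q\in\operatorname{int}K$ and $\rho(P'(q))<1$. We are given a number $\kappa\ge2$ such that

$$v:=M^{-1}q\le\kappa q,\qquad \kappa^{-1}\|u\|_2\le\|u\|_q\le\kappa\|u\|_2\quad(u\in\mathbb R^N). \tag{2.1}$$

Note that $v\ge q$. For $0\le x\le q$, let
$$G(x)=(I-P'(x))^{-1},\qquad r(x)=P(x)-x,\qquad e=q-x.$$
Then $0\le G(x)\le M^{-1}$ and

$$G(x)^{-1}=M+\Delta_e,\qquad e=G(x)\big(r(x)+Q(e,e)\big). \tag{2.2}$$

The first identity gives

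$$G(x)\Delta_ew\le w\qquad\text{whenever } Mw\ge0. \tag{2.3}$$

For $0\le h\le e$, the resolvent identity and Lemma 2.2(1) give

$$G(x+h)=\sum_{k\ge0}(G(x)\Delta_h)^kG(x). \tag{2.4}$$

We call $x$ a *subsolution* if $0\le x\le q$ and $r(x)\ge0$. Define
$$S(x,h)=x+G(x)\big(r(x)+Q(h,h)\big).$$
Thus $S(x,0)$ is the Newton iterate of $x$.

**Lemma 2.3.** *Let $x$ be a subsolution.*

1. *If $0\le h\le e$ and $x+h\le S(x,h)$, then $S(x,h)$ is a subsolution.*
2. *The error of $S(x,0)$ is $G(x)Q(e,e)$. If $e\le\lambda w$ and $Mw\ge0$, this error is at most $\lambda w/2$.*

*Proof.* By (2.2), $q-S(x,h)=G(x)(Q(e,e)-Q(h,h))\ge0$. With $a=S(x,h)-x\ge h$, the new residual is $Q(a,a)-Q(h,h)\ge0$. Part (2) follows from (2.3). ∎

**Parameters.** Given $0<\varepsilon<1/2$, take the least integer $\ell\ge\max(N,\ell_0)$ such that
$$\Omega:=2^{2^\ell}\ge4\kappa/\varepsilon,$$
where $\ell_0$ is a sufficiently large absolute constant. Put $p=4^\ell$, so that $2^{-p}=\Omega^{-2^\ell}$.

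**The reduced equation.** Let $x$ be a subsolution and let $0\le F\le G(x)$. Put $d=Fr(x)$ and $B=FQ$. For $0<\eta\le1$, let $h(\eta)$ be the minimal solution of

$$h=(1-\eta^2)d+B(h,h). \tag{2.5}$$

By (2.2), it exists and is at most $e$. Define $J=2B(h(\eta),\cdot)$. When $\eta\le2^{-6\ell}$, also define
$$\sigma=4p\eta,\qquad R=\sigma\big(I-(1-\sigma)J\big)^{-1}.$$
Since $0\le J\le G(x)\Delta_{h(\eta)}$, (2.4) shows that $\rho(J)<1$, and (2.3) shows that $Jv\le v$. The map $R$ is a convex combination of powers of $J$. Hence

$$Rv\le v,\qquad R(I-J)^{-1}\le(I-J)^{-1},\qquad 0\le R^k\le\sigma(I-J)^{-1}\quad(k\ge1). \tag{2.6}$$

**The test.** Let $T=4B(d,\cdot)$. For $\Omega^{-2}\le\gamma\le1$, put
$$D=\frac{T^2-T}{\gamma},\qquad g=\frac{Td-d}{\gamma^2}.$$
An *$(\alpha,\gamma)$-norm* is a norm that is within a factor $\alpha\Omega^4$ of the Euclidean norm in both directions and satisfies
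$$\|d\|,\ \|B\|,\ \|D\|,\ \|g\|\le\alpha.$$

To look for one, set $\alpha_0=2^{30\ell}$, regard $B$ as an $N\times N^2$ matrix, and define
$$\Phi(W)=\frac{\Omega^{-8}I+dd^T+gg^T+DWD^T+B(W\otimes W)B^T}{15N^3\alpha_0^2}.$$
Compute $W$ by applying $\Phi$ to the zero matrix $6N^2$ times. The number $\gamma$ is *accepted* if $\Phi(W)\preceq2W$ and $W\preceq\alpha_0^2\Omega^8I$. Otherwise it is *rejected*.

**The sweep.** Given a subsolution $x$, set $y=x$, $H_y=0$ and $j=6\ell+1$. Repeat the following steps.

1. Put $H=(I-H_y\Delta_{x-y})^{-1}H_y$ and $F=G(x)-H$. Form (2.5) and test $2^{-j}$.
2. If $2^{-j}$ is accepted, replace $x$ by $S(x,h(2^{-j}))$. Stop if $j>2^\ell$. Otherwise replace $j$ by $\lfloor4j/3\rfloor$ and return to step 1.
3. If $2^{-j}$ is rejected, make a *cut*. By bisection, find $i$ with $6\ell<i\le j$ such that $2^{-i}$ is rejected and either $i=6\ell+1$ or $2^{1-i}$ is accepted. With $\eta=2^{-i}$, set successively
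$$y\leftarrow x+h(\eta),\qquad H_y\leftarrow G(y)-R^p(I-J)^{-1}F,\qquad x\leftarrow S(x,h(\eta)).$$
Apply $12\ell+5$ Newton steps to $x$, reset $j=6\ell+1$, and return to step 1.

The values of $\eta$ used in steps 2 and 3 lie in $[\Omega^{-2},2^{-6\ell}]$. Lemma 3.3 explains how $h(\eta)$ is computed. The modified Newton's iteration is

$$x_0=0,\qquad x_{k+1}=\text{the result of a sweep from }S(x_k,0). \tag{2.7}$$

**Lemma 2.4.** *Whatever the outcomes of the tests, the points $x$ form an increasing sequence of subsolutions, and $0\le F\le G(x)$ at every step.*

*Proof.* Assume inductively that $y\le x$ and $0\le H_y\le G(y)$. Comparing the Neumann series of $H$ with (2.4) gives $0\le H\le G(x)$, and so $0\le F\le G(x)$. By (2.5), $x+h(\eta)\le S(x,h(\eta))$, so Lemma 2.3(1) applies. At a cut, (2.6) and (2.4) give
$$0\le R^p(I-J)^{-1}F\le\sum_{k\ge0}J^kF\le G(x+h(\eta)).$$
Thus the inductive assumption is preserved. ∎

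**Theorem 2.5.** *Suppose that (1.2) preserves a proper cone $K$, that its minimal solution $q$ is interior, that $\rho(P'(q))<1$, and that (2.1) holds. From $c,L,Q,\kappa$ and $\varepsilon\in(0,1/2)$ alone, iteration (2.7), implemented as in Lemma 3.3, computes a vector $x$ with*
$$(1-\varepsilon)q\le x\le(1+\varepsilon)q$$
*in a number of operations polynomial in $N+\log\log(\kappa/\varepsilon)$.*

For comparison, Lemma 2.3(2) gives the bound $\lceil\log_2(\kappa/\varepsilon)\rceil$ on the number of ordinary Newton steps.

## 3. Convergence of the modified iteration

We first analyze the *exact run*, in which every $h(\eta)$ is exact. Its points lie between $0$ and $q$. The maps $G,H,F$ lie between $0$ and $M^{-1}$, and
$$(I-H_y\Delta_{x-y})^{-1}=I+H\Delta_{x-y},\qquad 0\le(I-J)^{-1}\le I+M^{-1}\Delta_q.$$
By (2.1) and (2.6), all these quantities and all powers of $R$ have Euclidean norm at most $\Omega^{O(1)}$. We call a quantity *negligible* if its norm is at most $2^{-p}\Omega^{O(N)}$.

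Lemmas 3.1–3.5 bound the cost of one sweep. Lemmas 3.6 and 3.7 bound the number of sweeps.

**Lemma 3.1.** *If $A$ acts on a normed space of dimension $m$ and $\rho(A)\le1/3$, then $\|A^k\|\le(12\|A\|+6)^m2^{-k}$.*

*Proof.* Pass to a complexification that preserves operator norms. For $|z|=1/2$, the map $Z=zI-A$ has $|\det Z|\ge6^{-m}$. The Cayley–Hamilton theorem gives $\|Z^{-1}\|\le2^m\|Z\|^{m-1}/|\det Z|$. Now apply Cauchy's formula. ∎

**Lemma 3.2.** *If an $(\alpha_0,\gamma)$-norm exists, then $\gamma$ is accepted. If $\gamma$ is accepted, then a $(\sqrt{30N^3}\,\alpha_0,\gamma)$-norm exists. No positivity of $d$ or $B$ is needed.*

*Proof.* Suppose that the first norm exists. By John's theorem there is a positive definite $W_*=\sum_{i=1}^Nu_iu_i^T$ with $\|u_i\|\le1$, such that $uu^T\preceq N\|u\|^2W_*$ for all $u$. The numerator of $\Phi(W_*)$ is a sum of at most $5N^2$ terms $uu^T$ with $\|u\|\le\alpha_0$. Hence $\Phi(W_*)\preceq W_*/3$.

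The iterates $W_k=\Phi^k(0)$ therefore increase to a positive definite limit
$$W_\infty\preceq W_*/3\preceq\alpha_0^2\Omega^8I.$$
The derivative $\mathcal J=\Phi'(W_\infty)$ preserves the semidefinite cone, and
$$\mathcal JW_*\preceq W_*/3,\qquad \mathcal JW_\infty\preceq2W_\infty,\qquad W_\infty-W_k\preceq\mathcal J^kW_\infty.$$
So $\rho(\mathcal J)\le1/3$, and $\mathcal J$ has norm at most $2$ in the order norm of $W_\infty$. Lemma 3.1 gives $W_k\succeq W_\infty/2$ for $k=6N^2$. This implies acceptance.

Conversely, suppose that $\gamma$ is accepted, and put $\|u\|^2=u^TW^{-1}u$. Then $\|u\|\le\alpha$ if and only if $uu^T\preceq\alpha^2W$. Every term in the numerator of $\Phi(W)$ is at most $30N^3\alpha_0^2W$. Together with the upper bound on $W$, this gives all the required inequalities. ∎

We call a run *sound* if every accepted $\gamma$ admits a $(2^{31\ell},\gamma)$-norm and no rejected $\gamma$ admits a $(2^{29\ell},\gamma)$-norm. The slack relative to Lemma 3.2 will absorb truncation errors.

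The next two lemmas use an auxiliary vector. Put $\bar q=q+\kappa^{-2}v$. Since $Q(v,v)\le\kappa^2q$, we have $P(\bar q)\le\bar q$. Therefore $\bar q-x\ge d+B(\bar q-x,\bar q-x)$. Subtracting (2.5), we find that $E=\bar q-x-h(\eta)$ satisfies

$$(I-J)E\ge\eta^2d+B(E,E),\qquad \kappa^{-2}q\le E\le2q. \tag{3.1}$$

**Lemma 3.3.** *Suppose that $\gamma=2^{-6\ell}$ or that a $(2^{31\ell},\gamma)$-norm exists. Let $\eta\in\{\gamma,\gamma/2\}$ and $\eta_1=\min(1,2^{100\ell}\gamma)$. Then:*

1. *Newton's method for (2.5) with parameter $\eta_1$, started at $2(1-\eta_1)d$, converges to $h(\eta_1)$.*
2. *Newton's method for (2.5) with parameter $\eta$, started at $h(\eta_1)$, converges to $h(\eta)$.*

*In each case, $O(\ell)$ steps give error at most $2^{-p}\Omega^{O(1)}$. All iterates and inverse Jacobians have norm at most $\Omega^{O(1)}$.*

*Proof.* For $\eta\le\eta'\le1$, subtracting the two equations (2.5) and using (3.1) gives
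$$0\le h(\eta)-h(\eta')\le(\eta'^2-\eta^2)(I-J)^{-1}d\le(\eta'/\eta)^2E.$$
This holds for all parameters in $(0,1]$, so $h$ is continuous.

For (2), apply Lemma 2.3 to the reduced equation. By (3.1), a Newton step turns an error at most $\lambda E$ into an error at most $\lambda E/2$. The new error is also at most $\lambda^2(I-J)^{-1}B(E,E)\le\lambda^2E$. Initially $\lambda=2^{O(\ell)}$, so $O(\ell)$ steps suffice.

Part (1) is trivial if $\eta_1=1$. Otherwise use the given norm and put $\alpha=2^{31\ell}$. For $\xi\in[\eta_1,1]$, let $Z=I-(1-\xi)T$. We have
$$Z\Big(I+\frac{1-\xi}{\xi}T\Big)=I-\frac{(1-\xi)^2}{\xi}\gamma D.$$
Since $\|T\|\le4\alpha^2$, this gives $\|Z^{-1}\|\le10\alpha^2/\xi$. The substitution $h=2(1-\xi)d+u$ turns (2.5), with parameter $\xi$, into
$$u=a+Z^{-1}B(u,u),\qquad a=(1-\xi)^2\gamma^2Z^{-1}g.$$
Here $\|a\|\,\|Z^{-1}B\|\le100\alpha^6\gamma^2/\xi^2\le1/16$.

By the Newton–Kantorovich theorem, Newton's method from $u=0$ stays in the ball of radius $2\|a\|$ and has error $O(2^{-2^k}\|a\|)$ after $k$ steps. On that ball the right side has derivative of norm at most $1/4$. The limit is therefore a nonsingular solution that depends continuously on $\xi$, and for $\xi=1$ it gives $h=0$. The set of $\xi$ for which it gives $h(\xi)$ is nonempty, open and closed in $[\eta_1,1]$. It therefore contains $\eta_1$. ∎

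Call an eigenvalue $\mu$ of $J$ *slow* if $|1-\mu|\le4\sigma$. Eigenvalues are counted with algebraic multiplicity. The next lemma is the central step.

**Lemma 3.4.** *Let $\Omega^{-2}\le\eta\le2^{-6\ell}$. Suppose that $F$ differs negligibly from a map of rank at most $m$, and that $J$ has at least $m$ slow eigenvalues. Then a $(2^{29\ell},\eta)$-norm exists.*

*Proof.* Write $h=h(\eta)$, and let $F_0$ be the approximating map. Put $J_0=F_0\Delta_h$. Let $\chi$ be the characteristic polynomial of $J_0$ on an $m$-dimensional subspace containing the range of $F_0$. Then $\chi(J_0)F_0=0$, so $\chi(J)F$ is negligible.

The characteristic polynomial of $J_0$ on $\mathbb R^N$ is $z^{N-m}\chi(z)$. By [4], the eigenvalues of $J$ and $J_0$ can be matched to within
$$4(\|J\|_2+\|J_0\|_2)^{1-1/N}\|J-J_0\|_2^{1/N}\le\Omega^{O(1)-2^\ell/N}\le\sigma.$$
Hence all roots $\mu_1,\dots,\mu_m$ of $\chi$ lie within $5\sigma$ of $1$.

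The numbers $z_i=(1-(1-\sigma)\mu_i)/\sigma$ have modulus at most $6$, and
$$I-z_iR=-\frac{1-\sigma}{\sigma}R(J-\mu_iI).$$
So $\prod_i(I-z_iR)F$ is negligible. Expanding the product gives real numbers $c_k$ with

$$F=\sum_{k=1}^mc_kR^kF+\text{negligible},\qquad\sum_k|c_k|\le7^N. \tag{3.2}$$

Put $V=E/\eta$ and $b=20p\,7^N$, so that $b\eta\le1/2$. We show that $\|\cdot\|=\|\cdot\|_V$ is the required norm. By (3.1), it is within a factor $\Omega^4$ of the Euclidean norm, and $\|J\|,\|R\|\le1$.

The vector $u=d+B(V,V)=F(r(x)+Q(V,V))$ lies in $K$, and (3.1) gives $(I-J)^{-1}u\le V/\eta$. By (3.2) and (2.6), $u\le bV$. Thus
$$\|d\|,\ \|B\|\le b.$$
Next, $(I-J)R=\frac{\sigma}{1-\sigma}(I-R)$ has norm at most $4\sigma$. So (3.2) gives

$$\|(I-J)u\|\le b\eta\|u\|+\eta^2\qquad\text{for } u=Fu',\ \ \|u'\|_2\le\Omega^{O(1)}. \tag{3.3}$$

By (2.5), $(I-J)h=2(1-\eta^2)d-h$. Applying (3.3) to $h$ gives $\|h\|\le5b$. It follows that
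$$z:=2d-h=(I-J)h+2\eta^2d$$
has norm at most $6b^2\eta$.

Now $T-J=2B(z,\cdot)$, and (3.3) gives $\|J-J^2\|\le2b\eta$. Hence $\|T^2-T\|=O(b^5\eta)$. Finally,
$$Td-d=B(h+z,h+z)-d=\eta^2d-(I-J)z+B(z,z).$$
Applying (3.3) to $z$ gives $\|Td-d\|=O(b^5\eta^2)$. Since $b\le20\cdot28^\ell$, the lemma follows. ∎

**Lemma 3.5.** *A sound sweep makes at most $N$ cuts. It makes $O(N\ell)$ tests and solves $O(N\ell)$ reduced equations.*

*Proof.* We show that after $k$ cuts, $F$ differs negligibly from a map of rank at most $m=N-k$. This is clear for $k=0$.

At the next cut, $\eta$ is rejected. By Lemma 3.4, $J$ has fewer than $m$ slow eigenvalues; in particular $m\ge1$. Every other eigenvalue $\mu$ satisfies $\operatorname{Re}(1-\mu)>0$ and $|1-\mu|>4\sigma$. The corresponding eigenvalue of $R$ therefore has modulus at most $1/3$.

These other eigenvalues determine a real invariant subspace of codimension at most $m-1$. Since $\|R\|_v\le1$, Lemma 3.1 shows that $R^p$ is negligible on this subspace. Let $\Pi$ be the orthogonal projection onto it. Then $R^p$ differs negligibly from $R^p(I-\Pi)$, which has rank at most $m-1$. So the new map $G(y)-H_y$ is also negligibly close to a map of rank at most $m-1$.

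Until the following cut, with $\Delta=\Delta_{x-y}$, we have
$$F=(I+H\Delta)\,\big(G(y)-H_y\big)\,\big(I+\Delta G(x)\big).$$
This completes the induction. Between cuts $j$ grows geometrically, and each bisection takes $O(\ell)$ tests. ∎

The gain of a sweep is governed by how nearly its initial error satisfies $2G(x)Q(e,e)=e$.

**Lemma 3.6.** *Let a terminating sweep lead from $x=q-e$ to $x^+$. Suppose that $e\le\lambda v$ and $\|G(x)Me\|_v\le\theta\lambda$, where $0\le\theta\le1$. Then*
$$q-x^+\le(\Omega^{-1}+4\sqrt\theta)\,\lambda v.$$

*Proof. Step 1: expansion in trees.* Put $\hat d=G(x)r(x)$ and $\hat B=G(x)Q$. The sweep for $a=\hat d+\hat B(a,a)$, started at $0$, has result $x^+-x$. Indeed, this change translates the points, multiplies $r,Q$ on the left by the initial $G(x)$, and multiplies $G,H,F$ on the right by its inverse. The reduced equations are unchanged.

Freeze the outcomes of all tests. Perform the same sweep for $a=\bullet+a\cdot a$ in the algebra of formal series in one commutative, nonassociative variable $\bullet$, ordered coefficientwise. Every inverse is the Neumann series of a positive map that raises degrees, and every $h(\eta)$ is the limit of an increasing iteration. So the proofs of Lemmas 2.3(1) and 2.4 apply degree by degree.

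The result lies between $0$ and the formal solution, which is the sum of all plane binary trees. It can therefore be written as $\sum_t\omega(t)t$ with $0\le\omega(t)\le1$.

Substituting $(\hat d,\hat B)$ for the variable and the product sends $t$ to a vector $\mu(t)\in K$, and $\sum_t\mu(t)\le e$. On absolutely convergent series, substitution commutes with sums, differences and products. By monotone convergence, it also commutes with the Neumann series and limits above. Hence
$$x^+-x=\sum_t\omega(t)\mu(t).$$
Likewise, for the scalar equation $a=(1+a^2)/2$, the frozen sweep has result $\sum_t\omega(t)\pi(t)$. Here $\pi(\bullet)=1/2$, $\pi(t_1t_2)=\pi(t_1)\pi(t_2)/2$ and $\sum_t\pi(t)=1$.

*Step 2: the scalar sweep.* At the point $1-s$ we have $G=1/s$, $r=s^2/2$ and $\Delta_a=a$. A Newton step halves $s$. We claim that whenever step 1 of the sweep is reached, there is a number $\bar H$ with $s\bar H\le4^{-j}$ that bounds $H$ until the next cut. Initially $\bar H=0$.

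Assume the claim, and let $\eta\ge2^{-j}$. Then $sF\ge1-\eta^2$. With $J=Fh$, equation (2.5) gives
$$(1-J)^2=1-(1-\eta^2)(sF)^2\le3\eta^2.$$
Also $h\ge sJ$. Moreover $h\le(1-\eta)s$, since this is the solution for $F=G$. Thus
$$1-J\le2\eta,\qquad \eta s\le s-h\le2\eta s.$$
In particular $s$ stays positive. An accepted step multiplies $s$ by at most $2^{1-j}$, which preserves the claim.

At a cut, put $s_y=s-h$. Since $R\ge1-2\eta/\sigma=1-1/(2p)$,
$$R^p(1-J)^{-1}F\ge\frac1{8\eta s}\ge\frac1{8s_y}.$$
Hence $H_ys_y\le7/8$, and we may take $\bar H=7/s_y$. The following $12\ell+5$ Newton steps restore the claim.

The last step has $j>2^\ell$. Therefore $\sum_t\omega(t)\pi(t)\ge1-\Omega^{-1}$.

*Step 3: comparison.* Let $z=G(x)Me$, so that $|z|\le\theta\lambda v$. By (2.2),
$$\hat d=(e+z)/2,\qquad \hat B(e,e)=(e-z)/2.$$
Define $u(\bullet)=\theta\lambda v/2$ and, for $t=t_1t_2$,
$$u(t)=\pi(t)\theta\lambda v+\hat B\big(u(t_1),\pi(t_2)e\big)+\hat B\big(\mu(t_1),u(t_2)\big).$$
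By induction, $u(t)\ge0$ and $\pi(t)e-\mu(t)\le u(t)$.

Let $U_k$ be the sum of $u(t)$ over the trees with at most $k$ levels. Then $U_k\le\theta\lambda v+2\hat B(e,U_{k-1})$, so (2.3) gives $U_k\le k\theta\lambda v$. The $\pi$-mass $s_k$ of the remaining trees satisfies $s_0=1$ and $s_{k+1}=s_k-s_k^2/2$, so $s_k\le2/k$. Consequently,
$$x^+-x\ge(1-\Omega^{-1}-2/k)e-k\theta\lambda v.$$
Take $k=\lceil\theta^{-1/2}\rceil$, or let $k\to\infty$ if $\theta=0$. ∎

For iteration (2.7), define
$$f_k=q-x_k,\qquad e_k=q-S(x_k,0),\qquad z_k=G(q-e_k)Me_k,$$
$$\lambda_k=\|f_k\|_v,\qquad\theta_k=\|z_k\|_v/\lambda_k.$$
We may assume $\lambda_k>0$, since otherwise $x_k=q$. By (2.2),

$$|z_k|\le e_k,\qquad Me_k=Q(f_k,f_k-2e_k),\qquad |Me_k|\le Q(f_k,f_k). \tag{3.4}$$

In particular $\theta_k\le1$.

**Lemma 3.7.** *Let $0<\theta\le1$, $\beta=\theta/(4N+4)$ and $\gamma=\beta^{(N+2)^2}$. Let $\mathcal I$ be a set of indices such that $\theta_k\ge\theta$ for $k\in\mathcal I$, and $\lambda_l\le\gamma\lambda_k$ for $k<l$ in $\mathcal I$. Then $|\mathcal I|\le N(N+2)$.*

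*Proof.* We use the following observation twice. Suppose that a square matrix of rank at most $N$ has entries of modulus at most $1$ and diagonal entries at least $a>0$. If all entries on one side of the diagonal have modulus at most $(a/(N+1))^{N+1}$, then its order is at most $N$. Otherwise the diagonal term would dominate the expansion of a principal minor of order $N+1$.

Put $u_k=f_k/\lambda_k$, $a=\beta^{N+1}$ and $C=\beta^{-(N+1)(N+2)}$. Scan $\mathcal I$ in increasing order. Call $k$ *old* if
$$u_k\le CU+av,$$
where $U$ is the sum of the $u_i$ over the earlier new indices. Otherwise call $k$ *new*.

For a new $k$, separation gives a functional $\phi_k$, nonnegative on $K$, with $\phi_k(v)=1$ and $\phi_k(u_k)>C\phi_k(U)+a$. Thus $\phi_k(u_k)>a$, while $0\le\phi_k(u_i)<1/C$ for earlier new $i$. By the observation, there are at most $N$ new indices.

Now consider a block of consecutive old indices. They share the same $U$, and $U\le Nv$. For $k$ in the block, $\lambda_kU\le N\gamma q\le q$. We may therefore define
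$$G_k=G\big(q-(1-\beta)e_k-\beta\lambda_kU\big).$$
By (2.2) and (2.3),
$$\|G_kM\|_v\le2,\qquad G_kQ(e_k,v)\le v,\qquad G_kQ(U,v)\le\frac{v}{2\beta\lambda_k}.$$
Since $Me_k=(M+\Delta_{e_k})z_k$, we have
$$G_kMe_k-z_k=2\beta\,G_kQ(z_k,e_k-\lambda_kU).$$
By (3.4), this has $v$-norm at most $2\beta N\lambda_k$. Hence $\|G_kMe_k\|_v\ge\theta\lambda_k/2$.

For $l>k$ in the block, we have $f_l\le e_k$. Since $l$ is old, (3.4) gives
$$|Me_l|\le\lambda_l\big(C\lambda_lQ(U,v)+aQ(e_k,v)\big).$$
Therefore
$$\|G_kMe_l\|_v\le\lambda_l\Big(\frac{C\gamma}{2\beta}+a\Big)\le2\beta^{N+1}\lambda_l.$$

Choose a norming functional $\psi_k$ for $G_kMe_k$. The matrix with entries $\psi_k(G_kMe_l)/(2\lambda_l)$ has diagonal entries at least $\theta/4=(N+1)\beta$. Its entries above the diagonal have modulus at most $\beta^{N+1}$. By the observation, the block has at most $N$ indices. There are at most $N+1$ blocks, which proves the lemma. ∎

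*Proof of Theorem 2.5.* Consider first a sound exact run. We have $\lambda_0\le1$. By Lemmas 2.3 and 3.6,
$$\lambda_{k+1}\le\min\big(1/2,\ \Omega^{-1}+4\sqrt{\theta_k}\big)\lambda_k.$$
If $\theta_k\le\Omega^{-4}$, then $\lambda_{k+1}\le2/\Omega$, and so $q-x_{k+1}\le\varepsilon q/2$.

Divide the other indices into classes. Class $3$ consists of those with $\theta_k>2^{-16}$. For $4\le i\le\ell+1$, class $i$ consists of those with
$$2^{-2^{i+1}}<\theta_k\le2^{-2^i}.$$
Each index in class $i$ multiplies $\lambda_k$ by at most $2^{-2^{i-3}}$. Members of this class taken at intervals of $O(N^2(1+2^{-i}\log(N+1)))$ therefore satisfy the hypothesis of Lemma 3.7 with $\theta=2^{-2^{i+1}}$. Summing over the classes shows that $O(N^4\ell)$ sweeps suffice.

In the actual algorithm, each of the two Newton phases of Lemma 3.3 is stopped after $O(\ell)$ steps. Compare it with the exact run that uses the same test outcomes and replaces the result of each phase by its limit. We show by induction that this exact run is sound, and that the two runs differ by at most $2^{-p/2}$.

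As long as the exact run is sound, Lemma 3.5 bounds the number of its matrix and vector operations in $O(N^4\ell)$ sweeps by $\ell^{O(1)}$. Each replacement introduces a discrepancy of at most $2^{-p}\Omega^{O(1)}$. Outside the tests, all operands and inverses have norm at most $\Omega^{O(1)}$, so each operation multiplies the discrepancy by at most $\Omega^{O(1)}$. The total discrepancy is at most
$$2^{-p}\Omega^{\ell^{O(1)}}\le2^{-p/2}.$$
Such a discrepancy changes $\|d\|,\|B\|,\|D\|,\|g\|$ by less than $1$ in any norm within a factor $2^{31\ell}\Omega^4$ of the Euclidean norm. Lemma 3.2, applied to the computed data, shows that the next test outcome is sound. This completes the induction.

The final error is therefore at most $\varepsilon$ in $\|\cdot\|_q$. A Newton step costs $O(N^3)$ operations and a test costs $O(N^6)$. The total is $O(\ell^{13})$. ∎

## 4. Singular equations and examples

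For rational data, we can drop the assumptions that $q$ is interior and nonsingular.

**Theorem 4.1.** *Let the coefficients of (1.2) be rational numbers with at most $2^\tau$ bits, where $\tau$ is given. Let $K$ be a closed convex cone such that*

$$0\le u\le w\quad\Longrightarrow\quad\|u\|_2\le2^{2^\tau}\|w\|_2. \tag{4.1}$$

1. *If the minimal solution $q$ exists, it can be approximated within $\varepsilon<1/4$ in a number of operations polynomial in $N+\tau+\log\log(1/\varepsilon)$. For rational $a,b$ with entries of at most $2^\tau$ bits, the sign of $a^Tq-b$ can be determined in a number of operations polynomial in $N+\tau$. No access to $K$ is needed.*
2. *Existence of a solution in $K$ can be decided with a number of operations polynomial in $N+\tau$ and two tests of membership in $K$.*

*Proof.* Below, "poly" denotes a polynomial in $N+\tau$. The equation $x=tP(x)$ has a power series solution $q(t)$ with coefficients in $K$ and radius of convergence $t^*>0$. For $t>0$, a vector $x\in K$ with $tP(x)\le x$ exists exactly when this series converges at $t$. Its sum is then the minimal solution.

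*Step 1: algebraic bounds.* Let $y(t)$ be a coordinate of $q(t)$, or the function $a^Tq(t)-b$. Eliminate $x$ from the conditions that $x=tP(x)$, that $\det(I-tP'(x))\ne0$, and that $y$ is the corresponding function of $x$. The resulting subset of the $(t,y)$-plane has finite fibres over $t$.

Elimination of one block of quantifiers describes this set by integer polynomials of degree and bit size $2^{\mathrm{poly}}$ [2, Chapter 14]. Since the set has empty interior and $y$ is analytic, an irreducible factor $A$ of one of the nonzero polynomials satisfies $A(t,y(t))=0$ identically. This factor obeys bounds of the same form and has positive degree in $y$. In particular, $A(1,\cdot)\not\equiv0$.

Standard root bounds [2, Chapter 10] provide $\Gamma=2^{2^{\mathrm{poly}}}\ge2^{2^\tau}$ with the following properties.

- The leading coefficient and the discriminant of $A$ with respect to $y$ have no zero in $[1-1/\Gamma,1)$.
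- The roots of $A(1,\cdot)$ have modulus at most $\Gamma/(2N)$.
- Distinct roots are at least $1/\Gamma$ apart, and nonzero roots have modulus at least $1/\Gamma$.

The first property and Pringsheim's theorem, applied to a functional positive on $K\setminus\{0\}$, show that $t^*\notin[1-1/\Gamma,1)$.

We may assume $\varepsilon<1/(8N\Gamma)$. If $y$ has distance at least $\varepsilon$ from all roots of $A(1,\cdot)$, then $|A(1,y)|\ge\varepsilon^{\deg A}$. Choose $\delta=\varepsilon^{2^{\mathrm{poly}}}$ so small that $A(t,y)\ne0$ for all such $y$ with $|y|\le\Gamma^2$ and all $t\in[1-2\delta,1]$.

If $t^*\ge1$, continuity leaves two alternatives on $[1-2\delta,1)$. Either $y(t)$ stays within $\varepsilon$ of one root of $A(1,\cdot)$, or $|y(t)|>\Gamma^2$ throughout. If $q$ exists, the first alternative holds, and the root is $y(1)$.

*Step 2: computation.* Suppose that $q$ exists and $c\ne0$, and put $t=1-\delta$. Starting with $b_1=c$, adjoin linearly independent vectors of the form $Lb_i$ or $Q(b_i,b_j)$ for as long as possible. Their span $\mathcal E$ is invariant under $L$ and $Q$ and contains $q(t)$. Their entries have $2^{\mathrm{poly}}$ bits. By induction,
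$$0\le b_k\le2^{2^k-1}q(t).$$
Hence $K\cap\mathcal E$ is proper in $\mathcal E$, and $q(t)$ is an interior point. By (4.1), the order norm of $q(t)$ is within a factor $2^{2^{\mathrm{poly}}}$ of the Euclidean norm in the basis $(b_k)$.

The vector $v=t\dot q(t)$ lies in $K\cap\mathcal E$ and satisfies
$$(I-tP'(q(t)))v=q(t),\qquad v\le q/\delta.$$
The first relation shows that $\rho(tP'(q(t)))<1$ on $\mathcal E$. Thus Theorem 2.5 applies to $tP$ on $\mathcal E$, with $\kappa=2^{2^{\mathrm{poly}}}/\delta$. It gives a vector $x$ with $|x-q(t)|\le\delta^2q(t)$.

By Step 1, and taking $\delta$ small enough, $x$ gives each $y(1)$ to within $2\varepsilon$. Rescaling $\varepsilon$ proves the approximation claim. The lower bound on nonzero roots determines the sign of $a^Tq-b$.

*Step 3: existence.* Run the same computation without knowing whether $q$ exists. Answer "no" if it divides by zero or exceeds its bound on the number of operations. Otherwise answer "yes" exactly when
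$$x\in K,\qquad x-(1-2\delta)P(x)\in K,\qquad\|x\|_2\le\Gamma.$$
If $q$ exists, these conditions hold, because $(1-2\delta)(1+\delta^2)^2\le(1-\delta)(1-\delta^2)$.

Conversely, these conditions imply that $q(1-2\delta)$ exists and has norm at most $\Gamma^2$. Then $t^*\ge1$, and the first alternative of Step 1 holds for every coordinate. So $q(t)$ is bounded as $t\uparrow1$, and its series converges at $1$. ∎

**Corollary 4.2.** *Consider equations (1.2) with rational coefficients written in binary, promised to preserve a given product of real or complex positive semidefinite cones. Deciding whether $q$ exists, and deciding whether $q_i\ge b$ when it does, are both polynomial-time Turing equivalent to PosSLP.*

*Proof.* These cones satisfy (4.1), and membership is decided by symmetric Gaussian elimination. Polynomially many exact operations on rational input can be simulated in polynomial time with a PosSLP oracle [1]. Both problems are PosSLP-hard already for the orthant, which is a product of $1\times1$ semidefinite cones; see [8] and [15, Section 2]. ∎

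**Example 4.3.** Take $\mathcal K$ to be the cone of nonnegative matrices. For rational data, Theorem 4.1 decides whether the system of [11] has a nonnegative solution and computes the minimal one. The number of operations is polynomial in the input length and $\log\log(1/\varepsilon)$. No supersolution, irreducibility or nonsingular Jacobian is required.

**Example 4.4.** Take $\mathcal K$ to be the cone of completely positive maps on Hermitian matrices. It is closed under composition, and the Choi matrix identifies it with a semidefinite cone. So Theorem 4.1 applies to (1.1) over this cone. It also applies to any quadratic fixed-point system formed by sums and compositions of unknown maps and rational completely positive maps. This covers the reachability equations of recursive quantum Markov chains [9] with rational data.

**Example 4.5.** Let $a$, $c$ and a bilinear map $Q$ have rational entries of arbitrary sign. Put $\mu(\bullet)=c$ and $\mu(t_1t_2)=Q(\mu(t_1),\mu(t_2))$. Suppose only that the weights $a^T\mu(t)$ of the binary trees are nonnegative and summable.

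Restrict to the span of the $\mu(t)$, with a basis $(b_k)$ constructed as in Step 2 above. Starting from $a^T$, compose repeatedly with $Q(b_k,\cdot)$ and $Q(\cdot,b_k)$, keeping linearly independent functionals $a_1,\dots,a_m$. Their common kernel is an ideal, so $Q$ descends to the coordinates $(a_1,\dots,a_m)$.

Each $a_i(\mu(t))$ is the weight of the tree obtained by inserting $t$ into a fixed context. The images of the $\mu(t)$ are therefore summable, and they generate an invariant closed subcone of the orthant. Theorem 4.1(1), applied to the symmetrization of $Q$, approximates the total weight and compares it exactly with a rational number in polynomially many operations. The invariant cone is never computed.

## 5. Conclusion

We have shown that a modified Newton's iteration solves system (1.1), and every cone-preserving equation (1.2), with only doubly logarithmic dependence on conditioning and accuracy, provided the minimal solution is interior and nonsingular. The invariant cone is needed only in the proof. For rational data and cones satisfying (4.1), singular solutions are covered as well, and two membership tests decide existence.

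These results concern exact arithmetic. The polynomial bound has high degree, and we make no claim about floating-point performance. Riccati equations in the Loewner order are not covered in general, because the bilinear map $(X,Y)\mapsto XY+YX$ does not preserve the semidefinite cone.
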